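# Two-Step Scatter Estimation Under Cellwise Contamination Hidden From All Eleven-Variate Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Leung, Yohai and Zamar (2017) strengthen a two-step estimator of location and scatter by adding a consistent bivariate filter to its first step. We study how much can be gained from consistent filters that examine more variables at a time. The contaminated cells are chosen at random, and their new values may depend on the row. For every nonsingular $p$-variate normal model with $p$ large, we construct a contamination of rate $O(p^{-1/2})$ that leaves all eleven-variate margins exactly unchanged and puts more than half of the probability on a hyperplane. After any combination of consistent filters on at most eleven variables, the generalized S-scale with $b=1/2$ then has no minimizer in large samples. The sample mean and covariance keep their clean-data limit law. Eleven is the exact limit: if all twelve-variate margins are normal, the estimator exists in large samples and has bounded bias. The rate $p^{-1/2}$ is also best possible when the eigenvalues of the correlation matrix are bounded away from zero.

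## 1 Introduction

This paper concerns the limits of filtering as a defence against cellwise outliers in the estimation of multivariate location and scatter.

Alqallaf et al. (2009) showed that a few outlying cells in each column can spoil most rows of a data table and break the standard high-breakdown estimators. Agostinelli et al. (2015) responded with a two-step procedure. A univariate filter (UF) deletes suspicious cells, and the generalized S-estimator (GSE) of Danilov et al. (2012) is computed from what remains. Leung et al. (2017) added a bivariate filter, obtaining the filters UBF and UBF-DDC, and replaced GSE by a Rocke-type version (GRE). Their filters are *consistent*: on clean data they flag a vanishing fraction of the cells. Saraceno and Agostinelli (2021) later built consistent filters in every dimension.

Passing from one variable to two helps in simulations, so it is natural to ask about three or more. A consistent filter on $k$ variables cannot react to a contamination that preserves the $k$-variate margins. We determine when such a contamination can break the second step. For the usual tuning $b=1/2$, and with replacement values that may depend on the row, the answer has three parts.

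- For $k\le 11$ it can, at every nonsingular normal model, once the contamination rate exceeds an absolute constant times $p^{-1/2}$.
- For $k\ge 12$ it cannot, at any rate below one.
- At well-conditioned models it cannot, for any $k$, when the rate is below a small multiple of $p^{-1/2}$.

The closest earlier result is due to Raymaekers and Rousseeuw (2023). They move all rows onto a hyperplane by changing one cell per row, and deduce a cellwise implosion breakdown value of at most about $1/p$ for estimators that are singular on such data. We borrow the idea of creating an exact fit. Their construction changes the bivariate margins, however, so it does not settle what a filter would do. Agostinelli (2026) reports a numerical example in which UBF-DDC misses all contaminated observations. Our example covers all consistent filters on up to eleven variables at once.

The number twelve comes from the classical moment problem (Akhiezer, 1965). Benjamini et al. (2012) used that theory to bound the atoms of sums of $k$-wise independent bits. They pointed out that its extremal distributions need not be realizable by such sums. Diakonikolas et al. (2017) hide a non-normal direction in a normal vector by matching moments. Here we must match entire margins exactly, for an arbitrary covariance matrix, while changing only a few randomly located cells.

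Section 2 defines the filters and finds the largest exact fit that can be hidden from them. Section 3 gives the consequences for two-step estimators, and Section 4 concludes. The propositions are proved in the Appendix.

## 2 Filters of Order $k$ and Invisible Contamination

The central model is $H_0=N_p(\mu_0,\Sigma_0)$, with $\Sigma_0$ positive definite. We take $1\le k\le p$ and $0<\varepsilon<1$. In statements about samples, the rows are i.i.d., $p$ is fixed and $n\to\infty$. "Eventually" means almost surely for all sufficiently large $n$.

### 2.1 Filters of Order $k$

For each set $J$ of at most $k$ columns, let $\mathcal F_J$ be a filter that sees only these columns. Assume that the fraction of cells it flags tends to zero almost surely whenever these columns have a nonsingular normal distribution. A filter has **order $k$** if it flags only cells flagged by some $\mathcal F_J$. It may choose among those cells by any rule, including one that uses the whole table.

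**Remark 1.** This class is closed under the union, intersection and conditioning operations of Leung et al. (2017). By their Propositions 1 and 2, UF has order one, and UBF and UBF-DDC have order two.

### 2.2 Invisible Contamination

Let $X\sim H_0$, and let $B_1,\dots,B_p$ be i.i.d. Bernoulli($\varepsilon$) variables independent of $X$. An **$\varepsilon$-cellwise contamination** of $H_0$ is the distribution $H$ of any random vector $Y$ such that
$$Y_j=X_j\quad\text{whenever } B_j=0 .$$
Thus the positions of the contaminated cells are completely random. Their values are arbitrary and, as in breakdown calculations, may depend on $X$ and $B$.

Let $\mathcal I_k(\varepsilon)$ be the set of such $H$ whose $k$-variate margins all equal those of $H_0$. Let $\mathcal N_k(\varepsilon)$ be the larger set in which these margins are only required to be normal. Every $H\in\mathcal N_k(\varepsilon)$ satisfies
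$$H\ge(1-\varepsilon)^pH_0, \tag{1}$$
so its $k$-variate margins are nonsingular. Under such an $H$, a filter of order $k$ leaves all but $o(n)$ rows complete, almost surely.

### 2.3 The Largest Invisible Exact Fit

Define
$$\lambda_k=\prod_{i=1}^{\lfloor k/4\rfloor}\frac{2i}{2i+1}.$$

| $k$ | 1–3 | 4–7 | 8–11 | 12–15 |
|---|---|---|---|---|
| $\lambda_k$ | $1$ | $2/3$ | $8/15$ | $16/35$ |

The following proposition is the main result. Its constant does not depend on the dimension or on the model.

**Proposition 1.** *For every $k$ and $0<\alpha<\lambda_k$ there is a constant $A=A(k,\alpha)$ with the following property. If $\varepsilon\sqrt p\ge A$, then for every $H_0$ some $H\in\mathcal I_k(\varepsilon)$ gives probability at least $\alpha$ to a hyperplane.*

For example, 99% of the rows can be placed on a hyperplane without changing any trivariate margin. The next proposition shows that neither $\lambda_k$ nor the rate $p^{-1/2}$ can be improved in Proposition 1.

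**Proposition 2.**

*(i) If $H\in\mathcal N_k(\varepsilon)$, every hyperplane has probability strictly less than $\lambda_k$.*

*(ii) Let $\omega$ be the smallest eigenvalue of the correlation matrix of $H_0$. If $H\in\mathcal I_1(\varepsilon)$, every hyperplane has probability at most $4\pi^{-1/2}\big(\varepsilon\sqrt{p/\omega}\big)^{1/2}$.*

Hence, for fixed $k$, the largest invisible exact fit tends to $\lambda_k$ as $\varepsilon\sqrt p\to\infty$, uniformly in $\Sigma_0$.

**Remark 2.** The dependence of the new values on the row is needed. If these values and $B$ are jointly independent of $X$, then $v^tY$ has a continuous conditional distribution as soon as $B_j=0$ for some $j$ with $v_j\neq0$. Every hyperplane then has probability at most $\varepsilon$.

## 3 Two-Step Estimators Under Invisible Contamination

### 3.1 Review of the Second Step

Let $\rho$ be continuous and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(u)=1$ for $u\ge u_0$. This covers the bisquare loss of GSE and the Rocke loss of GRE. Fix $0<b\le1/2$ and positive constants $c_1,\dots,c_p$. A *shape* is a positive definite matrix of determinant one. Write $D(y,\mu,V)=(y-\mu)^tV^{-1}(y-\mu)$.

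Suppose that row $i$ keeps $p_i$ cells after filtering, and let the superscript $(i)$ denote restriction to those cells. Empty rows are dropped. The initial scatter estimate $\Omega$ may be any data-dependent positive definite matrix. Its size does not affect the estimator, so we take it to be a shape. Put
$$R_n(\mu,V,s;\Omega)=\frac{1}{\sum_i c_{p_i}}\sum_i c_{p_i}\,
\rho\!\left(\frac{D(Y_i^{(i)},\mu^{(i)},V^{(i)})\,|V^{(i)}|^{1/p_i}}{s\,c_{p_i}\,|\Omega^{(i)}|^{1/p_i}}\right).$$
The generalized S-scale is
$$s_n(\mu,V;\Omega)=\inf\{s>0:R_n(\mu,V,s;\Omega)\le b\}.$$
The two-step estimator minimizes this scale over locations $\mu$ and shapes $V$. If $(T_n,V_n)$ is a minimizer, the scatter estimate is $C_n=s_n(T_n,V_n;V_n)\,V_n$. As in Leung et al. (2017), its error is measured by
$$\mathrm{LRT}(C,\Sigma_0)=\operatorname{tr}(C\Sigma_0^{-1})-\log|C\Sigma_0^{-1}|-p.$$

The critical order is
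$$k^*=\min\{k:\lambda_k\le1-b\}=
\begin{cases}4,&0<b\le1/3,\\ 8,&1/3<b\le7/15,\\ 12,&7/15<b\le1/2.\end{cases}$$

### 3.2 Below the Critical Order

**Proposition 3.** *There is a constant $A$, depending only on $b$, such that the following hold whenever $\varepsilon\sqrt p\ge A$, for every $H_0$ and every filter of order less than $k^*$.*

*(i) There is $H\in\mathcal I_{k^*-1}(\varepsilon)$ under which, eventually, the generalized S-scale has infimum zero and no minimizer. This $H$ does not depend on the filter or on $\rho$.*

*(ii) For every $M$ there is $H\in\mathcal I_{k^*-1}(\varepsilon)$ with a smooth positive density under which, eventually, the estimator exists and $\mathrm{LRT}(C_n,\Sigma_0)>M$.*

In particular, this applies to UF-GSE and to UBF-DDC followed by GRE.

**Remark 3.** For $b=1/2$, these distributions share all moments of order at most eleven with $H_0$. The sample mean and covariance are therefore consistent for $(\mu_0,\Sigma_0)$ and have the same limit law as on clean data.

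**Remark 4.** Saraceno and Agostinelli (2021) also propose a $p$-variate half-space filter, which deletes whole rows. Suppose that it is given the ideal reference distribution $H_0$. The fraction it deletes is at most the largest sample half-space depth outside the ellipsoid $D(y,\mu_0,\Sigma_0)<q$, where $q$ is a fixed upper quantile of $\chi_p^2$. Under $H\in\mathcal I_2(\varepsilon)$, Cantelli's inequality bounds the limit of this depth by $1/(1+q)=O(1/p)$. The hyperplane behind Proposition 3(i) has probability exceeding $1-b$ by an amount independent of $p$. So, for large $p$, part (i) survives the addition of this filter.

### 3.3 Sharpness of the Order and of the Rate

**Proposition 4.** *Let the filter have order $k$.*

*(i) If $k\ge k^*$, there is a compact set of locations and positive definite matrices such that, under every $H\in\mathcal N_k(\varepsilon)$, the estimator $(T_n,C_n)$ eventually exists and lies in this set. The set may depend on $p$, $\varepsilon$, $H_0$ and the tuning, but not on $H$.*

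*(ii) For any $k$, the same holds over $\mathcal I_k(\varepsilon)$ if $\varepsilon\sqrt{p/\omega}<\pi(1-b)^2/16$.*

*(iii) Let $\rho(u)=1-(1-u)_+^3$, $b=1/2$, $k\ge12$ and $H\in\mathcal I_k(\varepsilon)$. Then, almost surely, $\limsup D(T_n,\mu_0,\Sigma_0)\le1$, and the ratio of the extreme eigenvalues of $\Sigma_0^{-1}C_n$ is eventually bounded by an absolute constant.*

For the bisquare loss and $\varepsilon\sqrt p$ large, the worst shape bias under invisible contamination is thus infinite at $k=11$ and bounded independently of $p$ at $k=12$.

## 4 Conclusions

Adding consistent filters on three, four or even eleven variables does not give the two-step estimator with $b=1/2$ a cellwise breakdown point bounded away from zero as $p$ grows, when outliers may depend on the row. This holds however strongly the variables are correlated. In contrast, any cellwise contamination that puts half of the probability on a hyperplane makes some twelve-variate margin non-normal.

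Three limitations should be noted. We have not constructed a filter of order twelve that removes the outliers it can detect. The constant in Proposition 1 comes from a compactness argument, so we make no claim about the dimensions $p\le50$ simulated by Leung et al. (2017). Finally, the results concern the estimator as defined by global minimization, and an iterative algorithm may stop at a local minimum.

## Appendix: Proofs of Propositions

Let $\mathrm{He}_j$ be the monic Hermite polynomials for $G\sim N(0,1)$, and put
$$K_m(w)=\sum_{j=0}^m \mathrm{He}_j(w)^2/j!,\qquad r=\lfloor k/4\rfloor .$$
The odd polynomials vanish at zero, and $\mathrm{He}_{2i}(0)^2/(2i)!=\binom{2i}{i}4^{-i}$. Induction on $r$ gives
$$K_{2r}(0)=K_{2r+1}(0)=1/\lambda_k. \tag{2}$$

### A.1 Proof of Proposition 1

Three lemmas are needed. The first reduces an arbitrary covariance matrix to independent components of balanced sizes. It uses a logarithmic variant of the duality in minimum trace factor analysis (see Saunderson et al., 2012).

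**Lemma 1.** *For every positive definite $\Sigma$, there are a positive definite diagonal $\Psi\preceq\Sigma$ and a vector $v$ with $(\Sigma-\Psi)v=0$ such that the numbers $a_j=|v_j|\Psi_{jj}^{1/2}$ satisfy*
$$\sum_j a_j^2=p,\qquad \sum_j a_j^4\le3p. \tag{3}$$

*Proof.* Maximize $\sum_j\log\Psi_{jj}$ over diagonal matrices $0\preceq\Psi\preceq\Sigma$. This set is compact and contains small positive multiples of the identity. So a positive definite maximizer exists and Slater's condition holds. The Kuhn–Tucker conditions give $\Lambda\succeq0$ with $\Lambda_{jj}=1/\Psi_{jj}$ and $(\Sigma-\Psi)\Lambda=0$.

Draw $v\sim N(0,\Lambda)$. Almost surely $v\ne0$ and $(\Sigma-\Psi)v=0$. Each $v_j\Psi_{jj}^{1/2}$ is standard normal, so
$$E\Big[3\big(\textstyle\sum_j a_j^2\big)^2-p\sum_j a_j^4\Big]\ge3p^2-3p^2=0 .$$
Choose a realization for which the bracket is nonnegative, and rescale it. ∎

The second lemma is a classical fact about moments.

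**Lemma 2.** *Let $0<\beta<\lambda_k$. There is $w_0>0$ such that, for every $|w|\le w_0$, some finitely supported distribution has the first $k$ moments of $N(0,1)$ and an atom of mass at least $\beta$ at $w$.*

*Proof.* Put $m=2r+1$. By (2), we can choose $w_0$ so that $\beta K_m(w)<1$ for $|w|\le w_0$. Define $\mathcal Lf=Ef(G)-\beta f(w)$. For polynomials of degree at most $m$, the Cauchy–Schwarz inequality gives $f(w)^2\le K_m(w)Ef(G)^2$. Hence $\langle f,g\rangle=\mathcal L(fg)$ is an inner product on these polynomials.

Define a symmetric operator $\mathcal M$ on them by $\langle \mathcal Mf,g\rangle=\mathcal L(xfg)$. Then $\mathcal M^i1=x^i$ for $i\le m$, and so $\langle \mathcal M^i1,1\rangle=\mathcal L(x^i)$ for $i\le2m+1$. The spectral measure of $\mathcal M$ at the polynomial $1$ is therefore a finitely supported positive measure that represents $\mathcal L$ up to degree $4r+3\ge k$. Add mass $\beta$ at $w$. ∎

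The third lemma solves a discrete version of the problem. Consider independent fair signs $\sigma_j$, each assigned to a fixed class $\ell_j\in\{1,\dots,L\}$. Let $m_\ell$ be the size of class $\ell$, and put $\tau^2=\sum_j\ell_j^2$. Mark each index with probability $\eta$, independently of the other marks and of the signs.

**Lemma 3.** *Let $0<\beta<\lambda_k$. There are $w_0=w_0(k,\beta)>0$ and constants $A_1=A_1(k,\beta,L)$ with the following property. Suppose that $\eta^2\min_\ell m_\ell\ge A_1$, and that $z$ is an integer with $|z|\le w_0\tau$ and $z\equiv\sum_j\ell_j \pmod 2$. Then a randomized rule that changes only marked signs produces $k$-wise independent fair signs $\sigma_j'$ with*
$$P\Big(\sum_j\ell_j\sigma'_j=z\Big)\ge\beta .$$

*Proof.* Fix $\beta<\beta'<\lambda_k$, and take $w_0$ from Lemma 2 for $\beta'$. If no $A_1$ works for some $L$, there is a sequence of counterexamples with $\eta^2\min_\ell m_\ell\to\infty$. Along a subsequence, the unit vectors $\theta=(\ell\sqrt{m_\ell}/\tau)_{\ell\le L}$ converge to some $\theta_*$, and $z/\tau\to w_*$ with $|w_*|\le w_0$. Let
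$$\Pi=\{y\in\mathbb R^L:\theta_*^ty=w_*\}.$$
We construct the required rule for all late terms of this subsequence, which is a contradiction.

*Step 1: target distributions.* Let $\Phi(y)$ list the monomials in $y$ of degrees $1$ to $k$, and let $g$ be its mean under $N_L(0,I)$. In an orthonormal basis beginning with $\theta_*$, take the product of $L$ copies of the distribution of Lemma 2 at $w_*$. This is a finitely supported distribution $\nu$ with $\int\Phi\,d\nu=g$ and $\nu(\Pi)\ge\beta'$.

The point $g$ is interior to the convex hull of $\Phi(\mathbb R^L)$. Otherwise, separation would give a nonconstant nonnegative polynomial with normal mean zero. Write the vertices of a small simplex around $g$ as finite convex combinations of values of $\Phi$. This gives points $y^1,\dots,y^N$ such that $g$ is interior to the convex hull of the $\Phi(y^i)$.

Choose $\gamma>0$ with $(1-\gamma)\beta'>\beta$, and put $\nu_i=(1-\gamma)\nu+\gamma\delta_{y^i}$. Then $\nu_i(\Pi)>\beta$ for each $i$, and $g$ is interior to the convex hull of the vectors $g_i=\int\Phi\,d\nu_i$.

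*Step 2: rounding.* For each of the finitely many support points $y$, choose integers $t_\ell(y)\equiv m_\ell\pmod 2$ with $t_\ell(y)/\sqrt{m_\ell}\to y_\ell$. For $y\in\Pi$ we can also arrange that $\sum_\ell \ell\,t_\ell(y)=z$.

To do so, let $\tilde y$ be the projection of $y$ onto $\{x:\theta^tx=z/\tau\}$, so that $\tilde y\to y$. For $\ell\ge2$, round $\sqrt{m_\ell}\,\tilde y_\ell$ to a nearest integer of the required parity. Then solve the equation for $t_1$. The solution differs from $\sqrt{m_1}\,\tilde y_1$ by at most $L^2$, and it has the required parity by the assumption on $z$.

*Step 3: moving the signs.* Let $S_\ell$ be the sum of the signs in class $\ell$. Rule $i$ draws $y\sim\nu_i$ independently. In each class it flips a uniformly chosen set of $|t_\ell(y)-S_\ell|/2$ marked signs of the appropriate value, so that the new sum is $S'_\ell=t_\ell(y)$. If some class has too few such signs, the rule fails and changes nothing.

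The number of flips needed in class $\ell$ is $O_P(\sqrt{m_\ell})$. The number of marked signs of either given value is $\mathrm{Bin}(m_\ell,\eta/2)$, and $\eta\sqrt{m_\ell}\to\infty$. So the failure probability tends to zero. For late terms, each rule therefore attains the weighted sum $z$ with probability at least $\beta$.

All moments of $S_\ell/\sqrt{m_\ell}$ are bounded. By the Cauchy–Schwarz inequality, the failure event contributes $o(1)$ to the moments of the normalized sums. Thus, under rule $i$,
$$E\,\Phi\big((S'_\ell/\sqrt{m_\ell})_\ell\big)\to g_i,
\qquad\text{while}\qquad
E\,\Phi\big((S_\ell/\sqrt{m_\ell})_\ell\big)\to g .$$

*Step 4: exact matching.* Since $g$ is interior to the convex hull of the $g_i$, for late terms the second expectation is a convex combination of the $N$ first ones. Choose among the rules at random with these weights. Then $S'$ and $S$ have exactly the same moments up to total degree $k$.

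The distribution of $\sigma'$ is invariant under permutations within classes. For $1\le|J|\le k$, the average of $\prod_{j\in J}\sigma_j$ over these permutations is a product of normalized elementary symmetric polynomials, one for each class. Since $\sigma_j^2=1$, Newton's identities make this a polynomial in $S$ of degree at most $k$. Hence
$$E\prod_{j\in J}\sigma'_j=E\prod_{j\in J}\sigma_j=0,$$
and the $\sigma_j'$ are $k$-wise independent fair signs. ∎

*Proof of Proposition 1.* Apply Lemma 1 to $\Sigma_0$ and write $X=\mu_0+F+e$, with $F\sim N(0,\Sigma_0-\Psi)$ and $e\sim N(0,\Psi)$ independent. Since $v^tF=0$,
$$v^t(X-\mu_0)=\sum_j Z_j,$$
where the $Z_j=v_je_j\sim N(0,a_j^2)$ are independent.

It suffices to find an $\varepsilon$-cellwise modification $Z'$ of $Z$ with the same $k$-variate margins and with $P(\sum_j Z_j'=0)\ge\alpha$. Indeed, construct it independently of $F$ and of the $e_j$ with $v_j=0$. Put $Y_j=\mu_{0j}+F_j+Z'_j/v_j$ if $v_j\ne0$, and $Y_j=X_j$ otherwise. Then the distribution of $Y$ belongs to $\mathcal I_k(\varepsilon)$, and $v^t(Y-\mu_0)=\sum_jZ'_j$.

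Fix $\alpha<\beta<\lambda_k$ and take $w_0$ from Lemma 3. Choose $0<\delta\le1/2$ such that
$$\beta(1-16\delta/w_0^2)>\alpha. \tag{4}$$

*Step 1: extracting signs.* Let $\varphi_a$ be the $N(0,a^2)$ density. For $h>0$ and an integer $L$, both chosen below, put
$$\pi_\ell(a)=2h\,\varphi_a(h(\ell+1)),\qquad \ell=1,\dots,L .$$
Let $\sigma$ be a fair sign, and let $U$ be independent and uniform on $[-1,1)$. Mix the distributions of $h(\ell\sigma+U)$ with weights $\pi_\ell(a)$. The resulting density is at most $\varphi_a$. To see this, note that each point $x$ lies in at most two of the intervals $[h(\pm\ell-1),h(\pm\ell+1))$, and each of them contributes $\frac12\varphi_a(h(\ell+1))\le\frac12\varphi_a(x)$.

We may therefore generate the $Z_j$ independently as follows. With probability $\pi_\ell(a_j)$, set $\ell_j=\ell$ and
$$Z_j=h(\ell_j\sigma_j+U_j),$$
and call $j$ *active*. Otherwise set $\ell_j=0$ and draw $Z_j$ from the normalized remaining density. Indices with $a_j=0$ are inactive. Then
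$$\sum_j Z_j=h\sum_j\ell_j\sigma_j+Q,\qquad
Q=\sum_{j\text{ inactive}}Z_j+h\sum_{j\text{ active}}U_j .$$
The two terms are uncorrelated and the first has mean zero. With $\tau^2=\sum_j\ell_j^2$, this gives $p=h^2E\tau^2+EQ^2$.

By (3), the indices with $a_j^2\notin[\delta/3,\,9/\delta]$ contribute at most $2\delta p/3$ to $\sum_j a_j^2$. Hence at least $\delta p/18$ indices have $a_j^2$ in this interval. By uniform convergence of Riemann sums, we can choose $h$ and $L$, depending only on $\delta$, so that
$$\sum_{\ell=1}^L(h\ell)^2\pi_\ell(a)\ge(1-\delta/3)a^2\qquad\text{for } a^2\in[\delta/3,\,9/\delta].$$
It follows that
$$h^2E\tau^2\ge(1-\delta)p,\qquad EQ^2\le\delta p .$$
Each $\pi_\ell(a)$ is bounded away from zero on the same interval. So the class sizes $m_\ell=\#\{j:\ell_j=\ell\}$ satisfy $Em_\ell\ge2cp$ for some $c=c(\delta)>0$. By Chebyshev's inequality, the event
$$\min_{1\le\ell\le L}m_\ell\ge cp,\qquad h\tau\ge\sqrt p/2,\qquad |Q|\le w_0\sqrt p/4 \tag{5}$$
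has probability at least $1-16\delta/w_0^2-O(1/p)$. The implied constant depends only on $\delta$.

*Step 2: moving the remainder to a lattice.* Write $B_j=\max(B'_j,B''_j)$, where all $B'_j,B''_j$ are independent Bernoulli($\eta$) variables and $(1-\eta)^2=1-\varepsilon$. Then $\eta\ge\varepsilon/2$.

Suppose that more than $k$ indices are active and that some active index has $B'_j=1$. For the first such index, replace $U_j$ by the unique value in $[-1,1)$ for which the new remainder $Q'$ satisfies
$$Q'/h+\sum_j\ell_j\in2\mathbb Z .$$
Otherwise change nothing. Call the resulting variables $U'_j$. In both cases $|Q'-Q|\le2h$.

Condition on the classes, the inactive $Z_j$ and $B'$. Any $k$ of the $U'_j$ are still independent and uniform, by the usual modular-sum argument. If they include the replaced variable, they omit another active one, and the omitted variable makes the replaced one uniform modulo 2 given the rest.

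*Step 3: cancelling the remainder.* Condition in addition on all the $U_j$. The signs and the marks $B''_j$ keep their original joint distribution. Suppose that (5) holds and that the replacement in Step 2 was made.

If $\varepsilon\sqrt p\ge A$, then $p\ge A^2$ and $\eta^2cp\ge cA^2/4$. For large $A$ we therefore have $\eta^2\min_\ell m_\ell\ge A_1$ and $|Q'|\le w_0\sqrt p/2\le w_0h\tau$. Apply Lemma 3 with the marks $B''_j$ and $z=-Q'/h$. In all other cases put $\sigma'=\sigma$.

Set $Z'_j=h(\ell_j\sigma'_j+U'_j)$ for active $j$, and $Z'_j=Z_j$ otherwise. Only cells with $B_j=1$ have changed. Under the conditioning of this step, the $\sigma'_j$ are always $k$-wise independent and fair. Together with Step 2, this shows that $Z'$ and $Z$ have the same $k$-variate margins. Finally, once $cp>k$,
$$P\Big(\sum_j Z'_j=0\Big)\ge\beta\Big(1-\frac{16\delta}{w_0^2}-O(1/p)-(1-\eta)^{cp}\Big).$$
Since $p\ge A^2$ and $\eta p\ge A^2/2$, inequality (4) shows that this exceeds $\alpha$ for large $A$. All constants depend only on $k$ and $\alpha$. ∎

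### A.2 Proof of Proposition 2

(i) For $k\le3$ the claim follows from (1). Let $k\ge4$. By (1), the covariance matrix of $H$ is nonsingular. A monomial of degree at most $k$ involves at most $k$ variables, so $H$ has the moments of a normal distribution up to order $k$. Write the hyperplane as $\{W=w\}$, where $W$ is a standardized linear function of $Y$. Then $W$ has the first $k$ moments of $N(0,1)$.

From $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$ and $\mathrm{He}_{j+1}+j\,\mathrm{He}_{j-1}=x\,\mathrm{He}_j$, pairing consecutive terms gives
$$K_{2r}'(x)=2x\sum_{j\text{ odd},\ j<2r}\mathrm{He}_j(x)^2/j! .$$
So $K_{2r}$ is smallest at zero. The polynomial
$$q_w(x)=\frac1{K_{2r}(w)}\sum_{j=0}^{2r}\frac{\mathrm{He}_j(w)\mathrm{He}_j(x)}{j!}$$
has degree at most $2r\le k/2$. By orthogonality and (2),
$$q_w(w)=1,\qquad Eq_w(W)^2=1/K_{2r}(w)\le\lambda_k. \tag{6}$$
By (1), the event $\{W\ne w\}$ makes a positive contribution to $Eq_w(W)^2$. Hence $P(W=w)<\lambda_k$.

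(ii) Standardize the coordinates, and write the hyperplane as $\{v^ty=a\}$ with $v^t\Sigma_0v=1$. Then $\|v\|_1\le\sqrt{p/\omega}$. Since $Y_j$ is standard normal,
$$E(B_j|Y_j|)=E|Y_j|-E\big((1-B_j)|X_j|\big)=\varepsilon\sqrt{2/\pi}=E(B_j|X_j|).$$
With $x=\varepsilon\sqrt{p/\omega}$, it follows that $E|v^t(Y-X)|\le2x\sqrt{2/\pi}$. For $u>0$,
$$P(v^tY=a)\le P(|v^tX-a|\le u)+P(|v^t(Y-X)|>u)\le\sqrt{2/\pi}\,(u+2x/u).$$
Take $u=\sqrt{2x}$. ∎

### A.3 Proof of Proposition 3

Let $H\in\mathcal N_k(\varepsilon)$ and let the filter have order $k$. Put
$$R_H(\mu,V,s)=E_H\,\rho\big(D(Y,\mu,V)/(c_ps)\big).$$
All but $o(n)$ rows are complete and $0\le\rho\le1$. So $R_n$ differs by $o(1)$, uniformly, from its value on the unfiltered sample. The sublevel sets of the integrand at levels below one are ellipsoids, which form a Vapnik–Chervonenkis class. Hence
$$\sup_{\mu,V,s,\Omega}|R_n(\mu,V,s;\Omega)-R_H(\mu,V,s)|\to0\quad\text{a.s.} \tag{7}$$

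The first margin of $H$ is normal with variance at least $(1-\varepsilon)\Sigma_{0,11}$, and $D(y,\mu,V)\ge(y_1-\mu_1)^2/V_{11}$. So for every compact set $\mathcal V$ of shapes there is $s_{\mathcal V}>0$ such that
$$R_H(\mu,V,s_{\mathcal V})\ge3/4\qquad\text{for all } \mu,\ V\in\mathcal V,\ H\in\mathcal N_k(\varepsilon). \tag{8}$$
By (7), eventually $s_n(\mu,V;\Omega)\ge s_{\mathcal V}$ for all $\mu$, all $\Omega$ and all $V\in\mathcal V$.

The next lemma adapts the standard existence argument for S-estimators (Davies, 1987; Lopuhaä, 1989).

**Lemma 4.** *Let $\mathcal G\subset\mathcal N_k(\varepsilon)$ be weakly compact, and suppose that each of its members gives every hyperplane probability less than $1-b$. Under each $H\in\mathcal G$, minimizers eventually exist. Moreover, $(T_n,C_n)$ and the minimal scale eventually lie in compact sets that do not depend on $H$, with $C_n$ positive definite and the scale positive.*

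*Proof.* There is $0<\delta\le1/4$ such that every slab $\{|v^ty-a|\le\delta\}$ with $\|v\|=1$ has probability less than $1-b-\delta$ under every $H\in\mathcal G$. Otherwise, take violating triples $(H,v,a)$ with $\delta\to0$. Tightness bounds $a$, so a subsequence converges. By the portmanteau theorem, the limiting hyperplane has probability at least $1-b$, a contradiction.

Tightness also gives $s_0$ with $R_H(0,I,s_0)\le b/2$ on $\mathcal G$. By (7), the set $\{(\mu,V):s_n\le s_0\}$ is eventually nonempty, and at each of its points the ellipsoid
$$\{y:D(y,\mu,V)\le u_0c_ps_0\}$$
has probability at least $1-b-\delta\ge1/4$. All its semi-axes therefore exceed $\delta$. Their product is fixed, so they are also bounded above. By tightness, the ellipsoid meets a fixed ball. Thus $(\mu,V)$ lies in a fixed compact set.

For $s>0$, the sets $\{s_n\le s\}=\{R_n(\cdot,\cdot,s;\Omega)\le b\}$ are closed, so the minimum is attained. On the fixed compact set, $s_n(\mu,V;\Omega)$ is eventually bounded below by (7) and (8), and above by (7) and tightness, uniformly in $\Omega$. This controls both the minimal scale and the size of $C_n$. ∎

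*Proof of Proposition 3.* Put $k=k^*-1$, so that $\lambda_k>1-b$. Choose $1-b<\alpha<\lambda_k$, and take $H$ from Proposition 1. Let its hyperplane pass through $\mu$ and have unit normal $v$. For $u>0$, consider the shapes
$$V_u=u^{-1/p}\big(I-(1-u)vv^t\big).$$
For $y$ on the hyperplane, $D(y,\mu,V_u)=u^{1/p}\|y-\mu\|^2\to0$ as $u\to0$. By dominated convergence, for every $s>0$,
$$\limsup_{u\to0}R_H(\mu,V_u,s)\le1-\alpha<b. \tag{9}$$

(i) The bound in (9) does not depend on $s$. So, by (7), eventually $\inf s_n=0$. On the other hand, the first coordinates of the rows are almost surely distinct, so at most one complete row equals any given location. At each location and shape, $\lim_{s\to0}R_n$ is therefore at least the total weight of the complete rows less one row. This weight eventually exceeds $b$. Thus $s_n>0$ everywhere, and no minimizer exists.

(ii) Let $Y\sim H$, and let $\xi\sim N(0,\Sigma_0)$ be independent of $(X,B,Y)$. For $0<\zeta<1$, let $H_\zeta$ be the distribution of
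$$\mu_0+\sqrt{1-\zeta}\,(Y-\mu_0)+\sqrt\zeta\,\xi .$$
Applying the same map to $X$ shows that $H_\zeta\in\mathcal I_k(\varepsilon)$. It has a smooth positive density, so the estimator eventually exists by Lemma 4 with $\mathcal G=\{H_\zeta\}$.

The shapes of the matrices $C$ with $\mathrm{LRT}(C,\Sigma_0)\le M$ form a compact set $\mathcal V$. By (9), choose $u$ with $R_H(\mu,V_u,s_{\mathcal V}/2)<b$. Since $H_\zeta\to H$ weakly as $\zeta\to0$, the same inequality holds for $H_\zeta$ with $\zeta$ small. Under this $H_\zeta$, the minimal scale is eventually at most $s_{\mathcal V}/2$. By (7) and (8), $V_n\notin\mathcal V$, and hence $\mathrm{LRT}(C_n,\Sigma_0)>M$. ∎

### A.4 Proof of Proposition 4

(i) and (ii). For $H\in\mathcal N_k(\varepsilon)$, each univariate margin is normal and dominates $1-\varepsilon$ times the corresponding margin of $H_0$. This bounds its variance below. Comparing the two densities at $\mu_{0j}$ then bounds its variance above and bounds its mean. So $\mathcal N_k(\varepsilon)$ is tight, and so are the associated joint distributions of $(X,B,Y)$.

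The distribution of $(X,B)$, the identities $(1-B_j)(Y_j-X_j)=0$ and the conditions on the margins all pass to weak limits. Thus $\mathcal N_k(\varepsilon)$ and $\mathcal I_k(\varepsilon)$ are weakly compact. In both cases of the statement, Proposition 2 shows that every hyperplane has probability less than $1-b$. Apply Lemma 4.

(iii) There is an absolute constant $0<\delta_0\le1$ such that
$$P(|W-a|\le\delta_0)\le0.48 \tag{10}$$
for every $a$ and every $W$ with the first twelve moments of $N(0,1)$. For $|a|>3$, this follows from Chebyshev's inequality. For $|a|\le3$, take $q_a$ with $r=3$. By uniform continuity, we can choose $\delta_0$ so that $q_a^2\ge0.96$ within $\delta_0$ of $a$. Then (6) bounds the probability by $(16/35)/0.96<0.48$.

By Lemma 4, it suffices to bound each limit point $(T,V,s)$ of the location, the shape and the minimal scale. At the minimal scale, $R_n$ equals $b$ at $(T_n,V_n)$ and is at least $b$ elsewhere. By (7), $(T,V)$ minimizes $R_H(\cdot,\cdot,s)$, with minimum $1/2$. Put
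$$\psi=\big(1-D(Y,T,V)/(c_ps)\big)_+^2 .$$
Then $0\le\psi\le1$ and $E\psi\ge E\psi^{3/2}=1/2$. The derivative $\rho'$ is continuous with bounded support, so we may differentiate under the expectation. This gives
$$E[\psi(Y-T)]=0,\qquad E[\psi(Y-T)(Y-T)^t]\ \propto\ V .$$

Take any $v$ with $v^t\Sigma_0v=1$, and put $W=v^t(Y-\mu_0)$ and $a=v^t(T-\mu_0)$. Then $a=E(\psi W)/E\psi$, so
$$a^2\le\frac{\operatorname{Var}\psi}{(E\psi)^2}\le1 .$$
Maximizing over $v$ gives $D(T,\mu_0,\Sigma_0)\le1$. Also, by (10) and because $a$ is the weighted mean of $W$,
$$\delta_0^2/50\le E[\psi(W-a)^2]\le E[\psi W^2]\le1 .$$
The second term is $v^tVv$ times a factor that does not depend on $v$. The ratio of the extreme eigenvalues of $\Sigma_0^{-1}V$ is therefore at most $50/\delta_0^2$. ∎
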